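# The Asymptotic Behavior of Tyler's M-Functional in High Dimension with Unknown Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf y_1,\dots,\mathbf y_n\in\mathbf R^p$ be a sample from an elliptical distribution with unknown center, no atom at the center, and scatter matrix $\Sigma$. Let $S$ be the shape estimator obtained by applying Tyler's M-functional to the vectors $(\mathbf y_i',1)'$. We show that the condition number of $\Sigma^{-1}S$ is $1+(4+o_p(1))(p/n)^{1/2}$ as $p\to\infty$ and $p/n\to0$, uniformly over all radial distributions. Dümbgen (1997) obtained this Gaussian expansion for a known center, or else under conditions on the radii. After standardization, $S$ differs from Tyler's estimator with known center by $O_p(n^{-1/2}+p/n)$ in operator norm, and this order is attained. If $p/n\to c\in(0,1)$, the two extreme eigenvalues of the standardized estimator agree with those of a coupled Wishart matrix up to $O_p(p^{-1+\epsilon})$, so the largest one obeys the Tracy–Widom law. The proofs rest on a deterministic trace-norm bound for the cost of not knowing the center.

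**Keywords and phrases:** condition number, dimensional asymptotics, elliptical symmetry, scatter matrix, Tracy–Widom law, unknown location

## 1 Introduction

Tyler's (1987) estimator of scatter ignores the radial part of an elliptical distribution, and in high dimension it behaves like the covariance matrix of a Gaussian sample. Its definition, however, involves the center of the distribution. This paper shows that the Gaussian behavior can be retained, with the exact constants, when neither the center nor anything about the radial part is known.

We observe
$$
\mathbf y_i=\mu_n+R_i\,\Sigma_n^{1/2}\mathbf u_i,\qquad 1\le i\le n. \tag{1.1}
$$
Here $\Sigma_n$ is positive definite and the $\mathbf u_i$ are independent and uniform on the unit sphere of $\mathbf R^p$. The vector of radii $(R_i)_i\in(0,\infty)^n$ is independent of $(\mathbf u_i)_i$. Its distribution is otherwise arbitrary and may depend on $n$. The loss of an estimator $S_n$ is the condition number $\gamma(\Sigma_n^{-1}S_n)$, where $\gamma:=\lambda_1/\lambda_p$ and $\lambda_1\ge\dots\ge\lambda_p$ denote eigenvalues.

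Dümbgen (1997, Theorem 5.4 [a]) proved that Tyler's estimator with known center satisfies
$$
\gamma(\Sigma_n^{-1}S_n)=1+4(p/n)^{1/2}+o_p\big((p/n)^{1/2}\big) \tag{1.2}
$$
as $p\to\infty$ and $p/n\to0$. Still for a known center, Zhang, Cheng and Singer (2016) and Romanov, Kur and Nadler (2023) compared it with a sample covariance matrix when $p/n\to c\in(0,1)$. Franks and Moitra (2020) gave finite-sample error bounds, from which Lau and Ramachandran (2026) removed the logarithmic factors.

The available results for an unknown center are weaker. They use one of three devices.

- Differences of disjoint pairs (cf. Romanov et al. 2023, Section 6) halve the sample. This turns the constant $4$ in (1.2) into $4\sqrt2$.
- The use of all pairwise differences gives the order $(p/n)^{1/2}$ for every radial law. Expansion (1.2) follows if the radii are asymptotically constant (Dümbgen 1997, Theorem 5.4 [b]).
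- Plugging in a location estimator yields (1.2) if $p\,\mathbb E R_1^{-2}=O(1)$ and the standardized location error is $o_p((p/n)^{1/4})$ (Dümbgen 1997, Theorem 6.2). For the spatial sign covariance matrix this device is studied by Dürre, Vogel and Tyler (2014) and Li et al. (2022).

To our knowledge, (1.2) has not been established for any estimator in the full model (1.1). We prove it for the estimator obtained by appending a coordinate $1$ to each observation and applying Tyler's functional in dimension $p+1$. This construction, recalled in Section 2, is due to Kent and Tyler (1991) and gives the Cauchy maximum likelihood estimator. Dümbgen (1997, Section 8) points out that it can be analyzed under regularity conditions. It turns out that no condition on the radii is needed.

Section 3 compares this estimator with the known-center estimator for fixed data. Section 4 contains the main theorem. It gives (1.2), and for $p/n\to c\in(0,1)$ it locates the extreme eigenvalues more precisely than the size of their fluctuations. The proofs are collected in Section 5.

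## 2 Definition and basic properties of the estimator

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ for the operator, Frobenius and trace norms. Symmetric matrices are ordered by positive semidefiniteness, and vectors componentwise. For a unit vector $u\in\mathbf R^p$ put $G(u):=p\,uu'$.

Let $z_1,\dots,z_n\in\mathbf R^d\setminus\{0\}$, and suppose that each subspace of dimension $j\in\{1,\dots,d-1\}$ contains fewer than $nj/d$ of them. By Tyler (1987) and Kent and Tyler (1988) there are a positive definite matrix $\Gamma$ and weights $w_i>0$, unique up to a common factor, such that
$$
\Gamma=\sum_i w_iz_iz_i',\qquad w_i\,z_i'\Gamma^{-1}z_i=d/n\quad\text{for all }i. \tag{2.1}
$$
We call them the *Tyler matrix* and *Tyler weights* of the $z_i$. If $z_i$ is replaced by $t_iAz_i$ with $t_i\ne0$ and $A$ nonsingular, then $\Gamma$ becomes $A\Gamma A'$ and $w_i$ becomes $w_i/t_i^2$.

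**Definition.** Let $T_n$ be the Tyler matrix of the vectors $\mathbf y_i-\mu_n$, scaled to have trace $p$. Scale the Tyler matrix of the vectors $(\mathbf y_i',1)'$ so that it has the form
$$
\begin{pmatrix}\check S_n+\hat\mu_n\hat\mu_n'&\hat\mu_n\\ \hat\mu_n'&1\end{pmatrix}.
$$
This defines $\hat\mu_n$ and $S_n:=p\,\check S_n/\operatorname{trace}(\check S_n)$.

Unlike $T_n$, the pair $(\hat\mu_n,S_n)$ is computed from the data alone. In model (1.1) all three exist almost surely if $p\ge2$ and $n\ge p+2$. Indeed, a hyperplane meets a sphere in a null set. Hence any $p$ of the $\mathbf u_i$, and any $p+1$ of the $(\mathbf y_i',1)'$, are linearly independent.

The estimators are affinely equivariant, the matrices up to a scalar. We therefore take $\mu_n=0$ and $\Sigma_n=I$ from now on. For general parameters the results apply to $\Sigma_n^{-1/2}(\hat\mu_n-\mu_n)$, and to $\Sigma_n^{-1/2}S_n\Sigma_n^{-1/2}$ and $\Sigma_n^{-1/2}T_n\Sigma_n^{-1/2}$ rescaled to trace $p$. The index $n$ is often dropped.

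## 3 A deterministic comparison of $S$ and $T$

In this section $\mathbf y_1,\dots,\mathbf y_n$ are fixed vectors for which $T$ and $(\hat\mu,S)$ exist. Define
$$
a_i:=\frac{(p/n)^{1/2}}{|T^{-1/2}\mathbf y_i|},\qquad v_i:=a_iT^{-1/2}\mathbf y_i,\qquad V:=(v_1,\dots,v_n).
$$
Then $VV'=I$ and $|v_i|^2=p/n$. Hence
$$
K:=\big((n/p)(v_i'v_j)^2\big)_{i,j\le n}
$$
is a symmetric stochastic matrix. It depends only on the directions of the data. We impose a two-step Doeblin condition on it.

**Theorem 3.1** *Suppose that for some $\alpha>0$,*
$$
(K^2)_{ij}\ge\alpha/n\quad\text{for all }i,j. \tag{3.1}
$$
*Let $w_i=1-x_i$ be the Tyler weights of the vectors $(v_i',a_i)'$, scaled so that $\max_iw_i=1$. Put*
$$
N:=\Big(\sum_iw_ia_i^2\Big)^{1/2},\qquad b:=(w_ia_i/N)_{i\le n},\qquad M:=\operatorname{diag}(x)+bb'.
$$

**[a]** *One has $0\le M\le I$ and $\hat\mu=T^{1/2}Vb/N$, and $S$ is a multiple of $T^{1/2}(I-VMV')T^{1/2}$.*

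**[b]** *Moreover,*
$$
\sum_ix_i\le\frac{3n}{\alpha p}\qquad\text{and}\qquad\|S-T\|_{\rm tr}\le(2+6/\alpha)\|T\|.
$$

Thus estimating the center removes a fraction of order $1/p$ of the total weight and subtracts one matrix of rank one, whatever the radii are.

The vector $b$ depends on the data in a complicated way. The next lemma splits it into a multiple of an explicit vector and a remainder with bounded $\ell_1$-norm. Let
$$
\Omega(k):=\max\Big\{\Big\|\sum_is_iv_iv_i'\Big\|:\ s\in[0,1]^n,\ \sum_is_i\le k\Big\}.
$$

**Lemma 3.2** *Let $m$ be an integer with $\sum_ix_i\le m<n$. Let $J$ index the $m$ largest $a_i$, with ties broken by index, and let $\bar b$ be the unit vector in the direction of $(1\{i\notin J\}a_i)_i$. Then $N^2\ge\sum_{i\notin J}a_i^2$, and $b=\kappa\bar b+t$ with*
$$
0\le\kappa\le1,\qquad\sum_i|t_i|\le2m^{1/2},\qquad|Vt|^2\le2\,\Omega(2m).
$$

## 4 Asymptotic behavior of $S_n$ in high dimension

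Throughout this section model (1.1) holds with
$$
p=p_n\to\infty,\qquad\bar c:=\limsup_{n\to\infty}p/n<1.
$$
The radii may be chosen anew for each $n$, so all stochastic bounds are uniform over their distributions. By $W_n$ we denote a random matrix such that $nW_n$ is standard Wishart with $n$ degrees of freedom.

**Theorem 4.1** *There is a constant $C_o$, depending only on $\bar c$, such that the following statements hold.*

**[a]** *With probability tending to one, $\|S_n-T_n\|_{\rm tr}\le C_o$.*

**[b]** *If $p/n\to0$, then*
$$
\|S_n-T_n\|=O_p(n^{-1/2}+p/n).
$$
*For suitable independent, identically distributed radii, $\|S_n-T_n\|$ exceeds a positive multiple of $n^{-1/2}+p/n$ with probability tending to one.*

**[c]** *If $p/n\to c\in(0,1)$, then $S_n$ can be coupled with $W_n$ so that for every $\epsilon>0$,*
$$
|\lambda_1(S_n)-\lambda_1(W_n)|+|\lambda_p(S_n)-\lambda_p(W_n)|=O_p(p^{-1+\epsilon}).
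$$

**[d]** *With $R_{(1)}\le\dots\le R_{(n)}$ denoting the ordered radii,*
$$
|\hat\mu_n|^2\sum_{i>C_on/p}R_{(i)}^{-2}=O_p(1).
$$

**Corollary 4.2** *For arbitrary $\mu_n$, $\Sigma_n$ and radii,*
$$
\log\gamma(\Sigma_n^{-1}S_n)=(4+o_p(1))\operatorname{arctanh}\big((p/n)^{1/2}\big). \tag{4.1}
$$
*In the standardized model the following refinements hold.*

**[a]** *If $p/n\to0$, then (1.2) is true, $\|S_n-W_n\|=o_p((p/n)^{1/2})$ for a suitable coupling, and*
$$
\Big\|S_n-n^{-1}\sum_iG(\mathbf u_i)\Big\|=O_p\big(n^{-1/2}+\log(n/p)\,p/n\big).
$$

**[b]** *If $p/n\to c\in(0,1)$, then $\gamma(S_n)=\gamma(W_n)+O_p(p^{-1+\epsilon})$ for the coupling of Theorem 4.1 [c], and*
$$
\frac{n\lambda_1(S_n)-(n^{1/2}+p^{1/2})^2}{(n^{1/2}+p^{1/2})(n^{-1/2}+p^{-1/2})^{1/3}}
$$
*converges in distribution to the real Tracy–Widom law.*

**Remark 4.3** No affinely equivariant estimator satisfies (4.1) with a constant below $4$, even for Gaussian data. This follows from a standard invariance argument. Such an estimator is a multiple of $W^{1/2}AW^{1/2}$, where $W$ is the sample covariance matrix and $A$ is a function of the standardized residuals, hence independent of $W$. If $o_1,o_p$ are the extreme eigenvectors of $W$, its condition number is at least $\gamma(W)\,o_1'Ao_1/o_p'Ao_p$. By exchangeability of $o_1$ and $o_p$, this is at least $\gamma(W)$ with probability at least $1/2$.

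**Remark 4.4** Theorem 4.1 [b] fails for the estimator based on all pairwise differences. Let the radii be independent with a fixed nondegenerate law. By Dümbgen's (1997) Theorem 5.4, that estimator differs from $T_n$ by
$$
n^{-1}\sum_i(H_n(R_i)-1)(G(\mathbf u_i)-I)+o_p\big((p/n)^{1/2}\big).
$$
His formula for the bounded functions $H_n$ shows that $H_n(t)\to2\,\mathbb E\,t^2/(t^2+R_1^2)$, which is strictly increasing in $t$. By (5.4) below, the displayed average has Frobenius norm of order $pn^{-1/2}$. Its operator norm is therefore at least of order $(p/n)^{1/2}$.

**Remark 4.5** If the radii were known, the best weighted mean of the $\mathbf y_i$ would have conditional mean squared error $1/\sum_iR_i^{-2}$. By part [d], $\hat\mu_n$ attains this order in probability once the $O(n/p)$ smallest radii are left out of the sum. Chierichetti et al. (2014) use a benchmark of this kind for spherical Gaussian observations with unequal variances.

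## 5 Proofs

### 5.1 Proofs for Section 3

The following minimum principle will be used three times. Evaluating a fixed-point equation at an extreme weight is a device of Couillet, Pascal and Silverstein (2015). Lower bounds for most of the squared inner products in each row were used to control Tyler's weights by Zhang et al. (2016) and Romanov et al. (2023).

**Lemma 5.1** *Let $K\in\mathbf R^{n\times n}$ have nonnegative entries and row sums at most $\rho$, and let it satisfy (3.1). If $\min_ix_i=0$ and $(Kx)_i\le\eta+2x_i$ for all $i$, then $\sum_ix_i\le(\rho+2)\eta n/\alpha$.*

**Proof of Lemma 5.1:** If $x_i=0$, then
$$
(\alpha/n)\sum_jx_j\le(K^2x)_i\le\rho\eta+2(Kx)_i\le(\rho+2)\eta.\qquad\square
$$

**Proof of Theorem 3.1:** Put $D:=\sum_ix_iv_iv_i'$ and $h:=Vb$. The Tyler matrix of the vectors $z_i:=(v_i',a_i)'$ is
$$
\Gamma=\begin{pmatrix}I-D&Nh\\Nh'&N^2\end{pmatrix}. \tag{5.1}
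$$
Each $z_i$ is a multiple of $((T^{-1/2}\mathbf y_i)',1)'$. So the data $T^{-1/2}\mathbf y_i$ have location estimate $h/N$ and shape estimate proportional to $I-D-hh'=I-VMV'$. The Cauchy–Schwarz inequality gives $bb'\le\operatorname{diag}(w)$, whence $M\le I$ and $|h|\le|b|\le1$. This proves [a].

By block inversion and $(I-D)^{-1}\ge I+D$,
$$
\frac{p+1}n=w_i\,z_i'\Gamma^{-1}z_i\ \ge\ w_i\,v_i'(I-D)^{-1}v_i\ \ge\ (1-x_i)\,\frac pn\,\big(1+(Kx)_i\big).
$$
Since $(Kx)_i\le1$, it follows that $(Kx)_i\le1/p+2x_i$. Lemma 5.1 with $\rho=1$ yields the bound for $\sum_ix_i$.

Consequently $\operatorname{trace}(VMV')\le3/\alpha+1$. Let $S^\circ:=T^{1/2}(I-VMV')T^{1/2}$. The matrices $T-S^\circ$ and $S-S^\circ$ are both positive semidefinite, and their common trace is at most $(1+3/\alpha)\|T\|$. This proves [b]. $\square$

**Proof of Lemma 3.2:** From $0\le x_i\le1$ and $\sum_ix_i\le m$ we get $\sum_ix_ia_i^2\le\sum_{i\in J}a_i^2$. This is the bound for $N^2$.

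Take $\kappa:=(\sum_{i\notin J}a_i^2)^{1/2}/N$. Then $t_i=w_ia_i/N$ on $J$, and $t_i=-x_ia_i/N$ elsewhere. Let $s_i:=1$ on $J$ and $s_i:=x_i$ elsewhere. Then $\sum_is_i\le2m$ and, with $0/0:=0$,
$$
\sum_it_i^2/s_i\le N^{-2}\sum_{i\in J}w_ia_i^2+N^{-2}\sum_{i\notin J}a_i^2\le2.
$$
Both bounds for $t$ now follow from the Cauchy–Schwarz inequality. $\square$

### 5.2 Proofs for Section 4

By conditioning and relabeling we may assume that the radii are nonrandom with $R_1\le\dots\le R_n$. By passing to subsequences we may assume that $p/n\to c\in[0,\bar c]$. We write "w.h.p." for "with probability tending to one". The letter $C$ denotes constants not depending on $n$ or the radii. Put
$$
r:=(p/n)^{1/2},\qquad\alpha:=10^{-6}(1-\bar c)^2,\qquad m:=\lceil3n/(\alpha p)\rceil.
$$

We use two results of Dümbgen (1997). First, if $c=0$, his Theorem 5.4 [a] gives $\|T-I\|=O_p(r)$. Second, by his Lemma 7.5, a uniform unit vector $\mathbf u$ satisfies
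$$
\mathbb E\exp\big(p\,\mathbf u'B\mathbf u-\operatorname{trace}B\big)\le\exp\big(\|B\|_F^2/(1-2\|B\|)\big)
$$
for symmetric $B$ with $\|B\|<1/2$. Hence for every symmetric $B$,
$$
\mathbb P\big\{|p\,\mathbf u'B\mathbf u-\operatorname{trace}B|>t\|B\|_F\big\}\le3e^{-t/4}. \tag{5.2}
$$

Let $Z_j:=\sum_{i\le j}(G(\mathbf u_i)-I)$. Bernstein's inequality on a $1/4$-net of the sphere with at most $9^p$ points gives
$$
\mathbb P\big\{\|Z_j\|>C(t+(jt)^{1/2})\big\}\le e^{-t}\quad\text{for }t\ge p. \tag{5.3}
$$
The variables $p^2(\mathbf u_i'\mathbf u_j)^2-p$, $i<j$, are centered and uncorrelated with variance $O(p^2)$. So for bounded nonrandom $t_i$,
$$
\Big\|\sum_{i\le k}t_i(G(\mathbf u_i)-I)\Big\|_F^2=p(p-1)\sum_{i\le k}t_i^2+O_p(kp). \tag{5.4}
$$

We shall also use *sign symmetry*. Replacing each $\mathbf u_i$ by $\tau_i\mathbf u_i$, with independent uniform signs $\tau_i$, preserves the law of the sample. It leaves $T$, $a_i$, $J$ and $\bar b$ unchanged and replaces $v_i$ by $\tau_iv_i$. In particular,
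$$
\mathbb E|V\bar b|^2=p/n. \tag{5.5}
$$

If $c>0$, the coupling is defined as follows. Multiply the $\mathbf u_i$ by independent $\chi_p$ variables to obtain the columns of a standard Gaussian matrix $X\in\mathbf R^{p\times n}$. Put
$$
W:=XX'/n,\qquad F=(f_1,\dots,f_n):=(XX')^{-1/2}X.
$$
Then $F$ is uniformly distributed on $\{FF'=I\}$ and independent of $W$. Let $I+E$ and $\omega_i$ be the Tyler matrix and weights of the $f_i$, scaled so that $\operatorname{trace}E=0$. Let $\tilde F$ have columns $\tilde f_i:=\omega_i^{1/2}f_i$. By equivariance, $T$ is a multiple of $\tilde T$, where
$$
\tilde T:=W^{1/2}(I+E)W^{1/2},\qquad V=\tilde T^{-1/2}W^{1/2}\tilde F. \tag{5.6}
$$

**Lemma 5.2** *W.h.p. condition (3.1) holds and all eigenvalues of $T$ lie in $[(1-c^{1/2})^2/2,\,5]$. If $c>0$, then with $\ell:=(\log(n)/n)^{1/2}$,*
$$
\|E\|+\max_i|\omega_i-1|+\max_{i,j}\big|\tilde f_i'\tilde f_j-1\{i=j\}p/n\big|=O_p(\ell). \tag{5.7}
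$$

Concentration of the weights $\omega_i$ is known (Zhang et al. 2016; Romanov et al. 2023, Theorem 2). We include the short derivation from Lemma 5.1.

**Proof of Lemma 5.2:** Let $\sigma:=(1-\bar c)/100$. Call a symmetric matrix $H\in\mathbf R^{n\times n}$ *spread* if each row has at least $3n/4$ entries with $H_{ij}^2\ge\sigma p/n^2$. Suppose that $H$ is spread and that $\tilde H$ is symmetric with
$$
\max_i\sum_j(\tilde H_{ij}-H_{ij})^2\le\sigma p/(48n). \tag{5.8}
$$
In each row at most $n/12$ of these summands exceed $\sigma p/(4n^2)$. So each row of the matrix $((n/p)\tilde H_{ij}^2)_{i,j}$ has at least $2n/3$ entries of size at least $\sigma/(4n)$. Any two rows share at least $n/3$ such positions. Hence this matrix satisfies (3.1), because $\sigma^2/48\ge\alpha$. It therefore suffices to find a spread $H$ satisfying (5.8) with $\tilde H=V'V$.

*The case $c=0$.* Let $U:=r(\mathbf u_1,\dots,\mathbf u_n)$ and $H:=U'U$. Given $\mathbf u_i$, the variables $p(\mathbf u_i'\mathbf u_j)^2$, $j\ne i$, are independent with a common law tending to $\chi_1^2$. Since $\mathbb P\{\chi_1^2\ge0.02\}>0.8$, Hoeffding's inequality and a union bound over $i$ show that $H$ is spread w.h.p.

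With $q_i:=\mathbf u_i'T^{-1}\mathbf u_i$ and the unit vectors $\tilde v_i:=v_i/r$,
$$
\tilde v_i=q_i^{-1/2}T^{-1/2}\mathbf u_i,\qquad\max_i|q_i-1|+\max_i|\tilde v_i-\mathbf u_i|+\|V-U\|=O_p(r). \tag{5.9}
$$
The columns of $V'V-U'U$ thus have norm $O_p(r^2)$ uniformly, which gives (5.8). The claim about the eigenvalues is clear.

*The case $c>0$.* Let $H:=F'F$, a uniformly distributed projection of rank $p$. Then $H_{ii}$ has the distribution $\mathrm{Beta}(p/2,(n-p)/2)$. Given $H_{ii}$, the rest of row $i$ is uniform on the sphere of squared radius $H_{ii}(1-H_{ii})$. Represent that row by a normalized Gaussian vector and use standard tail bounds. This shows that $H$ is spread w.h.p. and that
$$
\eta:=\max_i|nH_{ii}/p-1|=O_p(\ell),\qquad\max_{i\ne j}|H_{ij}|=O_p(\ell).
$$
Thus w.h.p. $K^\circ:=((n/p)H_{ij}^2)_{i,j}$ satisfies (3.1) and has row sums at most $1+\eta\le2$.

Let $x_i^-:=1-\omega_i/\max_j\omega_j$. As in the proof of Theorem 3.1, equation (2.1) gives
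$$
1\ge(1-x_i^-)\big(1-\eta+(K^\circ x^-)_i\big),
$$
so $(K^\circ x^-)_i\le\eta+2x_i^-$.

Next let $x_i^+:=\min\{\omega_i/\min_j\omega_j-1,\,1\}$. The matrix $D^+:=\sum_jx_j^+f_jf_j'$ lies between $0$ and $I$, so $(I+D^+)^{-1}\le I-D^+/2$. If $x_i^+<1$, this gives
$$
1\le(1+x_i^+)\big(1+\eta-(K^\circ x^+)_i/2\big).
$$
Hence $(K^\circ x^+)_i\le2\eta+2x_i^+$, which is trivially true also if $x_i^+=1$.

By Lemma 5.1 the average of $x_i^-+x_i^+$ is $O_p(\ell)$. An index at which this sum is smallest shows that $\max_j\omega_j/\min_j\omega_j=1+O_p(\ell)$. Since $\sum_i\omega_iH_{ii}=p=\sum_iH_{ii}$, we obtain (5.7).

Now $V'V=\tilde F'(I+E)^{-1}\tilde F$ is within $O_p(\ell)$ of $H$ in operator norm, which gives (5.8). Finally $\|T-W\|=o_p(1)$, and the extreme eigenvalues of $W$ tend to $(1\pm c^{1/2})^2$ in probability. $\square$

**Proof of Theorem 4.1 [a]:** Combine Theorem 3.1 [b] and Lemma 5.2. $\square$

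From now on we work on the event of Lemma 5.2, where $\sum_ix_i\le m$, and we take $n$ so large that $2m<n$. For part [b] define
$$
\beta_i(s):=\frac{s^2}{R_i^2+s^2},\qquad\phi_i(s):=\frac{sR_i}{R_i^2+s^2}\qquad(s>0),
$$
and let $s_*$ be the nonrandom solution of $\sum_i\beta_i(s_*)=m$. Put $\delta:=n^{-1/2}+p/n$.

**Lemma 5.3** *Let $c=0$. Then w.h.p.*
$$
\Omega(k)\le C\big(p/n+(k/n)\log(en/k)\big)\quad\text{for }k=1,\dots,n. \tag{5.10}
$$
*Moreover, with $B$ ranging over symmetric matrices with $\operatorname{trace}B=0$ and $\|B\|\le1$,*
$$
\sup_B\ n^{-1}\sum_i|\tilde v_i'B\tilde v_i|=o_p(1), \tag{5.11}
$$
$$
\sup_{s\le s_*}\Big\|n^{-1}\sum_i\beta_i(s)(G(\mathbf u_i)-I)\Big\|=O_p(\delta), \tag{5.12}
$$
$$
\sup_{s\le s_*}\Big|\sum_i\phi_i(s)\mathbf u_i\Big|=O_p(m^{1/2}). \tag{5.13}
$$

**Proof of Lemma 5.3:** The maximum defining $\Omega(k)$ is attained at the indicator of a set of $k$ indices. By (5.9) we may replace $v_i$ with $r\mathbf u_i$ at the cost of a factor $2$. For a unit vector $\xi$ we have $\mathbb E\exp(p(\xi'\mathbf u_i)^2/3)\le e$. So the sum of $k$ given terms $p(\xi'\mathbf u_i)^2$ exceeds $3t$ with probability at most $e^{k-t}$. Take $t=4p+3k\log(en/k)$. A union bound over the net and over at most $(en/k)^k$ index sets leaves probability at most $e^{-p-k}$. Summing over $k$ proves (5.10).

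For (5.11) we use Adamczak et al. (2011, Theorem 1 and Remark 2). Let $X_1,\dots,X_n\in\mathbf R^d$ be independent, with $|X_i|\le Cd^{1/2}$ and uniformly subexponential one-dimensional marginals. Their result implies that $\sup_{|\xi|=1}\sum_i(\xi'X_i)^2\le C'(n+d)$ w.h.p. as $d\to\infty$. By (5.2) this applies to the matrices $G(\mathbf u_i)-I$ in the space of symmetric matrices with trace zero, where $d=p(p+1)/2-1$. Thus w.h.p., for all $B$ under consideration,
$$
n^{-1}\sum_i(\mathbf u_i'B\mathbf u_i)^2\le C\,\frac{n+p^2}{np^2}\,\|B\|_F^2\le C(1/p+p/n).
$$
Together with (5.9) this gives (5.11).

Let $Y:=\max_{j\le n}\|Z_j\|/(1+j/m)$. Apply Doob's inequality and (5.3) to the ranges $j\le2^lm$, $l\ge0$. This gives
$$
\mathbb EY\le C\sum_{l\ge0}2^{-l}\big(p+(2^lmp)^{1/2}\big)=O(n\delta).
$$
The sequence $\beta_i(s)$ is nonincreasing in $i$. With $\beta_{n+1}(s):=0$, summation by parts yields for $s\le s_*$
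$$
\Big\|\sum_i\beta_i(s)(G(\mathbf u_i)-I)\Big\|\le Y\sum_j\big(\beta_j(s)-\beta_{j+1}(s)\big)(1+j/m)\le2Y.
$$
This proves (5.12).

Finally let $\psi_i:=\min\{1,s_*/R_i\}$, so that $\sum_i\psi_i^2\le2\sum_i\beta_i(s_*)=2m$. For $s\le s_*$ the sequence $\phi_i(s)/\psi_i$ takes values in $[0,1]$. It is unimodal on $\{i:R_i\le s_*\}$ and nondecreasing on the remaining indices, so its total variation is bounded. By summation by parts, the supremum in (5.13) is at most $C\max_j|\sum_{i\le j}\psi_i\mathbf u_i|$. This is $O_p(m^{1/2})$ by Doob's inequality. $\square$

**Proof of Theorem 4.1 [b]:** By (5.10),
$$
\Omega(2m)=O_p\big(p/n+\log(p)/p\big)=o_p(1),\qquad r\,\Omega(m)=o_p(\delta). \tag{5.14}
$$

*Normalization.* Let $\bar w:=n^{-1}\sum_iw_i=1-O(1/p)$ and $s:=\bar w^{1/2}/N$. By (5.1), the vectors $z_i:=(v_i',sa_i)'$ have Tyler weights $\tilde w_i:=w_i/\bar w$ and Tyler matrix $I+\Delta$, where
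$$
\Delta=\begin{pmatrix}B&g\\g'&0\end{pmatrix},\qquad B:=(I-D)/\bar w-I,\qquad g:=\bar w^{-1/2}Vb.
$$
Here $\operatorname{trace}B=0$, and $S$ is a multiple of $T^{1/2}(I+B-gg')T^{1/2}$. We have $\|D\|\le\Omega(m)$. Together with Lemma 3.2, (5.5) and (5.14) this shows that
$$
\nu:=\|B\|+|g|=o_p(1).
$$

The unit vector $\zeta_i:=z_i/|z_i|$ equals $((1-\beta_i)^{1/2}\tilde v_i',\ \beta_i^{1/2})'$ with $\beta_i:=s^2/(q_iR_i^2+s^2)$. Put $\phi_i:=(\beta_i(1-\beta_i))^{1/2}$. By (5.9), uniformly in $i$,
$$
\beta_i=\beta_i(s)(1+O_p(r)),\qquad\phi_i=\phi_i(s)(1+O_p(r)). \tag{5.15}
$$
Since $|z_i|^2=r^2/(1-\beta_i)$, the second equation in (2.1) reads
$$
\tilde w_i=(1+1/p)(1-\beta_i)(1+\theta_i),\qquad1+\theta_i:=\frac1{\zeta_i'(I+\Delta)^{-1}\zeta_i},
$$
where $\max_i|\theta_i|\le C\nu$ w.h.p. Insert this into $I+\Delta=\sum_i\tilde w_iz_iz_i'$, and use $\sum_i\tilde w_i=n$ and $\sum_i(v_iv_i'-I/n)=0$. The three blocks become
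$$
1=(1+1/p)\,r^2\sum_i(1+\theta_i)\beta_i, \tag{5.16}
$$
$$
g=(1+1/p)\,r\sum_i(1+\theta_i)\phi_iv_i, \tag{5.17}
$$
$$
B=(1+1/p)\sum_i\big((1-\beta_i)\theta_i-\beta_i\big)(v_iv_i'-I/n). \tag{5.18}
$$
By (5.15) and (5.16), both $\sum_i\beta_i$ and $\sum_i\beta_i(s)$ equal $(1+o_p(1))n/p$. So w.h.p. both sums are at most $m$, and $s\le s_*$.

*The terms involving $\theta_i$.* The identity $(I+\Delta)^{-1}=I-\Delta+\Delta(I+\Delta)^{-1}\Delta$ gives $|\theta_i|\le C(|\zeta_i'\Delta\zeta_i|+|\Delta\zeta_i|^2)$. Write $g=|g|\xi$ with a unit vector $\xi$. Then
$$
|\theta_i|\le C\Big(|\tilde v_i'B\tilde v_i|+\|B\|^2+|g|\big(\beta_i+(\tilde v_i'\xi)^2\big)\Big).
$$
Note that $\sum_i(\tilde v_i'\xi)^2=n/p\le m$. Hence, by (5.10) and (5.11),
$$
\Theta:=\Big\|\sum_i|\theta_i|v_iv_i'\Big\|\le o_p(1)\|B\|+C|g|\,\Omega(m). \tag{5.19}
$$
In particular, $\Theta\le o_p(1)\nu$.

*The bound for $g$.* We have $r^2\sum_i\phi_i^2\le r^2m=O(1)$. The Cauchy–Schwarz inequality therefore yields
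$$
\Big|r\sum_i\theta_i\phi_iv_i\Big|\le C\Big\|\sum_i\theta_i^2v_iv_i'\Big\|^{1/2}\le C(\nu\Theta)^{1/2}\le o_p(1)\nu.
$$
Further, (5.9), (5.15), $\|U\|=O_p(1)$ and (5.13) give
$$
r\sum_i\phi_iv_i=r^2\,T^{-1/2}\sum_i\phi_i(s)\mathbf u_i+O_p(r^2m^{1/2})=O_p(r).
$$
By (5.17), $|g|\le O_p(r)+o_p(1)\nu$.

*The bound for $B$.* For any numbers $t_i$, the matrix $\sum_it_i(v_iv_i'-I/n)$ is the trace-free part of $\sum_it_iv_iv_i'$. Taking the trace-free part at most doubles the norm. By (5.9), (5.14) and (5.15),
$$
\Big\|\sum_i\beta_iv_iv_i'-n^{-1}\sum_i\beta_i(s)G(\mathbf u_i)\Big\|=O_p(r)\,\Omega(m)=o_p(\delta).
$$
Let $\Xi:=n^{-1}\sum_i\beta_i(s)(G(\mathbf u_i)-I)$, so that $\|\Xi\|=O_p(\delta)$ by (5.12). Then (5.18) shows that
$$
\|B+\Xi\|\le o_p(\delta)+4\Theta. \tag{5.20}
$$
As $\delta=O(r)$, the bounds for $g$ and $B$ combine to $\nu\le O_p(r)+o_p(1)\nu$. Thus $\nu=O_p(r)$.

Now (5.19) and (5.14) give $\Theta\le o_p(1)\|B\|+o_p(\delta)$. By (5.20) it follows that $\|B\|=O_p(\delta)$, and then that $\|B+\Xi\|=o_p(\delta)$. Since $\operatorname{trace}B=0$ and $\|T-I\|=o_p(1)$, the trace of $T^{1/2}(I+B-gg')T^{1/2}$ is $p(1+o_p(\delta))$. Consequently
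$$
\|T-S-\Xi-gg'\|=o_p(\delta). \tag{5.21}
$$
This proves the upper bound, because $|g|^2=O_p(p/n)$.

*Sharpness.* Let each radius equal $1/n$ with probability $1/(4p)$, and $1$ otherwise. The number $k$ of small radii is $(1+o_p(1))n/(4p)$. From $\sum_i\beta_i(s)=(1+o_p(1))n/p$ we get $1/(2p)\le\beta_n(s)\le2/p$ w.h.p., and hence $\beta_1(s)\to_p1$. By (5.3),
$$
n\,\Xi=(\beta_1(s)-\beta_n(s))Z_k+\beta_n(s)Z_n=Z_k+o_p(n\delta).
$$
If $k\le p/2$, then $\lambda_1(Z_k)\ge\mathbf u_1'Z_k\mathbf u_1\ge p/2$. If $k>p/2$, we use $\|Z_k\|_F^2\le2p\,\lambda_1(Z_k)\|Z_k\|$, which holds because $\operatorname{trace}Z_k=0$. With (5.3) and (5.4) it gives $\lambda_1(Z_k)\ge(kp)^{1/2}/C$ w.h.p. In both cases $\lambda_1(Z_k)\ge n\delta/C$. The claim follows from (5.21) and $gg'\ge0$. $\square$

For part [c] we need two more lemmas. Fix $\epsilon\in(0,1)$ and define
$$
\lambda_+:=\lambda_1(W)+p^{-1+\epsilon},\qquad\lambda_-:=\lambda_p(W)-p^{-1+\epsilon},
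$$
$$
L_+:=W(\lambda_+I-W)^{-1},\qquad L_-:=W(W-\lambda_-I)^{-1}.
$$
Both matrices are positive definite.

**Lemma 5.4** *Let $c>0$ and $L\in\{L_+,L_-\}$. Then*
$$
\operatorname{trace}(L)/p\to_pc^{-1/2},\qquad\|L\|_F=O_p(p^{1-\epsilon/2}),\qquad\|L^{1/2}EL^{1/2}\|=o_p(1).
$$

**Proof of Lemma 5.4:** The Marčenko–Pastur law with ratio $c$ has density $((e_+-t)(t-e_-))^{1/2}/(2\pi ct)$ on $[e_-,e_+]$, where $e_\pm:=(1\pm c^{1/2})^2$. Let $t_k$ be the upper $k/p$-quantile of the law with ratio $p/n$. The rigidity theorem of Bloemendal et al. (2014, Theorem 2.10) implies that w.h.p.
$$
|\lambda_k(W)-t_k|\le p^{-2/3+\epsilon/4}\min\{k,\,p+1-k\}^{-1/3}\quad\text{for all }k.
$$
The density vanishes like a square root at both edges. So for $k\ge p^{\epsilon/2}$, the $k$-th eigenvalue of $W$ from either end lies at distance at least $(k/p)^{2/3}/C$ from the extreme one. Thus w.h.p. $\|L\|\le Cp^{1-\epsilon}$, and $\lambda_k(L)\le C(p/k)^{2/3}$ for $k\ge p^{\epsilon/2}$. It follows that
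$$
\sum_{k\le j}\lambda_k(L)\le C\big(p^{1-\epsilon/2}+p^{2/3}j^{1/3}\big)\quad\text{for all }j. \tag{5.22}
$$
By (5.22), a small fraction of eigenvalues next to the edge contributes uniformly little to $\operatorname{trace}(L)/p$. Hence
$$
\operatorname{trace}(L_\pm)/p\ \to_p\ \frac1{2\pi c}\int_{e_-}^{e_+}\frac{((e_+-t)(t-e_-))^{1/2}}{|t-e_\pm|}\,dt=\frac{e_+-e_-}{4c}=c^{-1/2}.
$$
The second claim follows from $\|L\|_F^2\le\|L\|\operatorname{trace}L$.

Let $o_1,\dots,o_p$ be the eigenvectors of $L$. They may be taken Haar distributed and independent of $E$ and of the eigenvalues. Let $\Pi$ be the projection onto the first $j:=\lceil p^{1/2}\rceil$ of them. Then
$$
\|L^{1/2}EL^{1/2}\|\le\lambda_{j+1}(L)\|E\|+2\|\Pi L^{1/2}EL^{1/2}\|_F.
$$
The first term is $O_p(p^{1/3}\ell)=o_p(1)$. For the second, condition on $E$ and the eigenvalues. Since $\operatorname{trace}E=0$, each $(o_k'Eo_l)^2$ has conditional mean at most $2\|E\|_F^2/p^2$. Also $\|E\|_F^2=O_p(\log n)$ by (5.7). So by (5.22) the conditional mean of $\|\Pi L^{1/2}EL^{1/2}\|_F^2$ is at most
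$$
2p^{-2}\|E\|_F^2\operatorname{trace}(L)\sum_{k\le j}\lambda_k(L)=O_p\big(\log(n)\,(p^{-\epsilon/2}+p^{-1/6})\big)=o_p(1).\qquad\square
$$

The matrix $M$ is not independent of $W$. The next lemma deals with this dependence.

**Lemma 5.5** *Let $c>0$. Let $Q\in\mathbf R^{n\times n}$ be a symmetric matrix, depending on $X$, which turns into $(\tau_i\tau_jQ_{ij})_{i,j}$ when the columns of $X$ are multiplied by signs $\tau_i$. With $Q_*:=\max_{i,j}|Q_{ij}|$,*
$$
\|M^{1/2}QM^{1/2}\|_F+|\operatorname{trace}(MQ)|\le O_p\big((\log n)^{1/2}\big)\,Q_*.
$$

**Proof of Lemma 5.5:** Multiply the columns of $X$ by independent random signs and condition on $X$. The unit vector $\bar b$ and the number $Q_*$ do not change. The conditional second moment of $\sum_{i,j}\tau_i\tau_j\bar b_i\bar b_jQ_{ij}$ is at most $3Q_*^2$. Hoeffding's inequality applies to each of the $n$ sums $\sum_j\tau_jQ_{ij}\bar b_j$. Therefore
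$$
|\bar b'Q\bar b|+\max_i|(Q\bar b)_i|\le O_p\big((\log n)^{1/2}\big)\,Q_*.
$$
Since $m=O(1)$, Lemma 3.2 gives the same bound with $b$ in place of $\bar b$. It remains to use $\sum_ix_i\le m$ in the identities
$$
\operatorname{trace}(MQ)=\sum_ix_iQ_{ii}+b'Qb,
$$
$$
\|M^{1/2}QM^{1/2}\|_F^2=\sum_{i,j}x_ix_jQ_{ij}^2+2\sum_ix_i(Qb)_i^2+(b'Qb)^2.\qquad\square
$$

**Proof of Theorem 4.1 [c]:** By Theorem 3.1 and (5.6), $S$ is a multiple of
$$
\tilde S:=W^{1/2}(I+E-\tilde FM\tilde F')W^{1/2}.
$$
We have $\operatorname{trace}W=p+O_p(1)$. Given $E$, the variable $\operatorname{trace}(WE)$ has mean zero and variance $2\|E\|_F^2/n$. Moreover $\operatorname{trace}M\le m+1$. Hence $\operatorname{trace}\tilde S=p+O_p(1)$, and it suffices to prove the claim for $\tilde S$.

*Outer bounds.* Let $Q:=\tilde F'L_-\tilde F-n^{-1}\operatorname{trace}(L_-)I$. The matrix $L_-$ is orthogonally invariant and independent of $\tilde F$. Apply (5.2) with $t=12\log n$ in the directions $\tilde f_i\pm\tilde f_j$. This gives
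$$
\max_{i,j}\big|\tilde f_i'L_-\tilde f_j-p^{-1}\operatorname{trace}(L_-)\,\tilde f_i'\tilde f_j\big|=O_p\big(\|L_-\|_F\log(n)/p\big).
$$
By (5.7) and Lemma 5.4, $Q_*=O_p(p^{-\epsilon/2}\log n)$. Sign changes leave $W$ and $\omega_i$ fixed, so Lemma 5.5 applies. Since $\|M\|\le1$,
$$
\|L_-^{1/2}\tilde FM\tilde F'L_-^{1/2}\|=\|M^{1/2}\tilde F'L_-\tilde FM^{1/2}\|\le n^{-1}\operatorname{trace}(L_-)+o_p(1)=c^{1/2}+o_p(1).
$$
As $c<1$, this bound and Lemma 5.4 show that w.h.p. the matrices
$$
W^{-1/2}(\tilde S-\lambda_-I)W^{-1/2}=L_-^{-1}+E-\tilde FM\tilde F',
$$
$$
W^{-1/2}(\lambda_+I-\tilde S)W^{-1/2}=L_+^{-1}-E+\tilde FM\tilde F'
$$
are both positive definite. Hence $\lambda_-\le\lambda_p(\tilde S)\le\lambda_1(\tilde S)\le\lambda_+$.

*Inner bounds.* For $j\in\{1,p\}$ let $o$ be a unit eigenvector of $W$ for $\lambda_j(W)$. It may be taken uniformly distributed and independent of $F$. With $Q:=\tilde F'oo'\tilde F$,
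$$
o'\tilde So=\lambda_j(W)\big(1+o'Eo-\operatorname{trace}(MQ)\big).
$$
By (5.2), $o'Eo=O_p(\|E\|_F/p)$ and $Q_*=O_p(\log(n)/p)$. So Lemma 5.5 gives $o'\tilde So=\lambda_j(W)+O_p((\log n)^{3/2}/p)$. Since $\lambda_p(\tilde S)\le o'\tilde So\le\lambda_1(\tilde S)$, the proof is complete. $\square$

**Proof of Theorem 4.1 [d]:** We have $|Vb|=O_p(r)$. For $c=0$ this was shown in the proof of part [b], and for $c>0$ it follows from $|Vb|\le1$. Since $a_i^2\ge r^2\lambda_p(T)R_i^{-2}$, Lemma 3.2 gives $N^2\ge r^2\lambda_p(T)\sum_{i>m}R_i^{-2}$. Now use $\hat\mu=T^{1/2}Vb/N$ and Lemma 5.2. $\square$

**Proof of Corollary 4.2:** For $c=0$, Theorem 5.4 [a] of Dümbgen (1997) states that $T$ satisfies (1.2), that $\|T-W_n\|=o_p(r)$ for a suitable coupling, and that
$$
\|T-I-(1+2/p)Z_n/n\|=O_p\big(\log(n/p)\,p/n\big).
$$
Part [a] follows from Theorem 4.1 [b], because $\delta=o(r)$ and $\|Z_n\|/(np)=o_p(n^{-1/2})$.

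Part [b] follows from Theorem 4.1 [c] with $\epsilon<1/3$, since the stated limit law holds for $\lambda_1(W_n)$ by Johnstone (2001). Finally, $\gamma(W_n)\to_p((1+c^{1/2})/(1-c^{1/2}))^2$ if $c>0$. Thus (4.1) holds along every subsequence on which $p/n$ converges, and hence in general. $\square$

## 6 Some final remarks

The proof of Theorem 4.1 [a] does not use the independence of radii and directions, since $T$ and $K$ depend on the directions only. It remains valid when the radii are chosen after the directions have been seen, as long as $S_n$ exists. Parts [b]–[d] do use independence.

Our bounds hold in probability, which is what (1.2) requires, whereas Dümbgen (1997) also bounds expectations. The Tracy–Widom limit is proved only for $p/n\to c\in(0,1)$. For $p/n\to0$ the error in part [b] is larger than the fluctuations of $\lambda_1(W_n)$, and a limit law would require a finer version of (5.21). Bounded $p$ and the case $p/n\to1$ are not treated here.

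## References

ADAMCZAK, R., A.E. LITVAK, A. PAJOR AND N. TOMCZAK-JAEGERMANN (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math. Acad. Sci. Paris* **349**, 195-200

BLOEMENDAL, A., L. ERDŐS, A. KNOWLES, H.-T. YAU AND J. YIN (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* **19**, no. 33

CHIERICHETTI, F., A. DASGUPTA, R. KUMAR AND S. LATTANZI (2014). Learning entangled single-sample Gaussians. *Proc. 25th ACM-SIAM Symp. Discrete Algorithms*, 511-522

COUILLET, R., F. PASCAL AND J.W. SILVERSTEIN (2015). The random matrix regime of Maronna's M-estimator with elliptically distributed samples. *J. Multivariate Anal.* **139**, 56-78

DÜMBGEN, L. (1997). The asymptotic behavior of Tyler's M-estimator of scatter in high dimension. Preprint, Universität Heidelberg. Extended version of: On Tyler's M-functional of scatter in high dimension. *Ann. Inst. Statist. Math.* **50** (1998), 471-491. Numbers of theorems refer to the preprint.

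DÜRRE, A., D. VOGEL AND D.E. TYLER (2014). The spatial sign covariance matrix with unknown location. *J. Multivariate Anal.* **130**, 107-117

FRANKS, C. AND A. MOITRA (2020). Rigorous guarantees for Tyler's M-estimator via quantum expansion. *Proc. Mach. Learn. Res.* **125**; arXiv:2002.00071

JOHNSTONE, I.M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* **29**, 295-327

KENT, J.T. AND D.E. TYLER (1988). Maximum likelihood estimation for the wrapped Cauchy distribution. *J. Appl. Statist.* **15**, 247-254

KENT, J.T. AND D.E. TYLER (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* **19**, 2102-2119

LAU, L.C. AND A. RAMACHANDRAN (2026). Optimal bounds for Tyler's M-estimator for elliptical distributions. *Proc. Mach. Learn. Res.* **313**; arXiv:2510.13751

LI, W., Q. WANG, J. YAO AND W. ZHOU (2022). On eigenvalues of a high-dimensional spatial-sign covariance matrix. *Bernoulli* **28**; arXiv:1901.10549

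ROMANOV, E., G. KUR AND B. NADLER (2023). Tyler's and Maronna's M-estimators: non-asymptotic concentration results. *J. Multivariate Anal.* **196**, 105184

TYLER, D.E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* **15**, 234-251

ZHANG, T., X. CHENG AND A. SINGER (2016). Marčenko-Pastur law for Tyler's M-estimator. *J. Multivariate Anal.* **149**, 114-123
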